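# Tight Sample Complexity of Nonsmooth Convex Stationarity via Locally Traceable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks, such as fitting quantiles with prescribed coverage or finding prices that clear a market, ask for a point where a convex population risk has a small subgradient. We determine how many samples this takes in $\mathbb R^d$ when nothing is assumed about smoothness. We first show that, given $n<d$ samples of a $1$-Lipschitz convex loss, no learner can guarantee a gradient norm appreciably below $\sqrt{1-n/d}$. Then, we give matching upper bounds. With gradient variance $\sigma^2$, the sample complexity of finding an $\varepsilon$-stationary point is $\Theta(d\sigma^2/\varepsilon^2)$, in every dimension and with no logarithmic factors. With a bounded $p$-th moment, $1<p\le2$, it is $\Theta(d(\sigma/\varepsilon)^{p/(p-1)})$. Moreover, for $G$-Lipschitz losses, $O(dG/\varepsilon+\sqrt d\,G^2/\varepsilon^2)$ samples suffice, which is optimal whenever $d\ge G^2/\varepsilon^2$.

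## 1 Introduction

A convex risk is often minimized because its gradient is the quantity of interest. In quantile regression on group indicators, the gradient lists the coverage errors of the groups, weighted by their sizes [1]. In the dual of an allocation problem, it is the gap between supply and demand at the current prices [2]. Such risks are typically nonsmooth, and then a nearly optimal value says nothing about the gradient. The function $|x|$, for example, has a small subgradient only at its exact minimizer.

Foster et al. [3] studied the number of samples needed to make the gradient small. They considered convex losses with gradient variance $\sigma^2$ and an $H$-smooth risk with a minimizer of norm at most $R$. Building on recursive regularization [4], they proved an upper bound of $O(\sigma^2\varepsilon^{-2}\log^3(HR/\varepsilon))$ and a lower bound of $\Omega(\sigma^2/\varepsilon^2)$. They also showed that smoothness is unnecessary in one dimension.

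These results leave open the sample complexity without smoothness for $d\ge2$. The one-dimensional case is special because derivatives are monotone, so they converge uniformly, as empirical distribution functions do. Tian and Royset [5] showed that uniform convergence of subdifferentials already fails for Lipschitz convex losses in the plane.

**Our Contributions.** We first show that the dependence on the dimension is at least linear, for every learner. In our hard instances, each sample allows the learner to fix at most one coordinate of the gradient. Then, we show that a randomly perturbed empirical risk minimizer attains this dependence. Finally, we show that for Lipschitz losses the same algorithm has error $O(G(d/n+d^{1/4}/\sqrt n))$, which improves on the parametric rate $G\sqrt{d/n}$. The table gives our sample bounds up to constant factors, with $q=p/(p-1)$.

| Assumption | Lower bound | Upper bound |
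|---|---|---|
| gradient variance $\sigma^2$ | $d\sigma^2/\varepsilon^2$ | $d\sigma^2/\varepsilon^2$ |
| $p$-th moment, $1<p\le 2$ | $d(\sigma/\varepsilon)^q$ | $d(\sigma/\varepsilon)^q$ |
| $p$-th moment, $p>2$ | $d(\sigma/\varepsilon)^q$ | $d(\sigma/\varepsilon)^q+\sqrt d\,(\sigma/\varepsilon)^{2q}$ |
| $G$-Lipschitz losses | $dG/\varepsilon$ | $dG/\varepsilon+\sqrt d\,G^2/\varepsilon^2$ |

**Further Related Work.** Stationary points of stochastic convex problems are also the subject of recent work by Areces, Duchi and Sommers [6]. Other works relax the goal to a small gradient of the Moreau envelope [7], study local oracles [8], or prove uniform convergence for composite losses under a VC assumption [9]. To our knowledge, the optimal dependence on $d$ had not been determined.

For the excess risk, the sample complexity is dimension-free [10], and the dimension affects only particular learners such as empirical risk minimizers [11, 12]. Our lower bound holds for all learners.

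The lower bound uses two earlier ideas. One is the recursive prefix construction behind the interior point fingerprinting codes of Bun et al. [13]. The other is to trace sample members and exclude them from later rounds, as in lower bounds for adaptive data analysis [14, 15]. In that setting the adversary keeps its tracing rule secret. Here the learner reads every sampled loss in full, so we must build the tracing rule into the losses without revealing it.

Our algorithm is a form of objective perturbation, and the change of variables for its output density comes from private learning [16, 17]. Those analyses control the Jacobian through smoothness and low rank, whereas we use only the monotonicity of the determinant. We also use Lipschitz extension for heavy tails [18], comparison with a ghost sample as in [19], and total variation stability as in [20].

## 2 Problem Formulation

A *problem* is a distribution over convex functions $f:\mathbb R^d\to\mathbb R$ whose risk $F(x)=\mathbb E f(x)$ is finite everywhere and has a minimizer in the unit ball. The radius is immaterial, since replacing $f(x)$ by $f(Rx)/R$ leaves the subgradients unchanged. All norms are Euclidean.

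For Lebesgue-almost every $x$, the loss is almost surely differentiable at $x$ and $\mathbb E\nabla f(x)=\nabla F(x)$. Given $p\in(1,\infty]$, the problem has *$(p,\sigma)$-bounded noise* if, for almost every $x$,

$$\big(\mathbb E\|\nabla f(x)-\nabla F(x)\|^p\big)^{1/p}\le\sigma, \tag{1}$$

with the essential supremum when $p=\infty$. We write $q=p/(p-1)$, with $q=1$ when $p=\infty$. The case $p=2$ is the statistical learning model of [3] with convex losses and no smoothness assumption. Losses that are $G$-Lipschitz have $(\infty,2G)$-bounded noise.

A *learner* receives independent samples $f_1,\dots,f_n$ in full and outputs a point $\hat x$. It may be randomized and has no computational limits. Its error is

$$|\partial F|(\hat x)=\min\{\|v\|:v\in\partial F(\hat x)\}.$$

The *sample complexity* $n_p(d,\sigma,\varepsilon)$ is the least $n$ for which some learner achieves $|\partial F|(\hat x)\le\varepsilon$ with probability at least $2/3$ on every problem with $(p,\sigma)$-bounded noise.

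## 3 Impossibility of Stationarity with Fewer Samples than Dimensions

For $1$-Lipschitz losses, every point has error at most $1$. The following theorem shows that $o(d)$ samples give essentially no improvement on this. Proofs are deferred to Appendix A.

**Theorem 1.** *Let $0\le n<d$ and $\beta\in(0,1)$. For every learner that uses $n$ samples, there is a problem supported on finitely many $1$-Lipschitz, infinitely differentiable convex functions such that, with probability at least $1-\beta$,*

$$\|\nabla F(\hat x)\|\ge(1-\beta)\sqrt{1-n/d}.$$

Making the informative samples rare turns this into a bound at every accuracy.

**Corollary 2.** *For all $d\ge1$, $p\in(1,\infty]$ and $\varepsilon\le\sigma/4$,*

$$n_p(d,\sigma,\varepsilon)>\frac d8\Big(\frac{\sigma}{4\varepsilon}\Big)^q.$$

*For $p=\infty$, this holds even if all losses are $(\sigma/2)$-Lipschitz.*

To prove Theorem 1, we take a population of $N$ users and place the $d$ coordinates at widely separated scales. In each coordinate, a user's loss pulls towards a codeword held by that user. The partial derivative of the risk is large unless the learner's coordinate lies between the smallest and the largest codeword. Any such value that the learner can find is traced to a sampled user, who holds no information about the codes that then govern the later coordinates. Hence the learner can succeed in at most $n$ coordinates.

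There are two obstacles. First, each loss must follow the outcome of the tracing, yet a learner who could read the tracing rule would evade it. We therefore give each user a noisy local copy of the rule. Second, losses are continuous, so the learner must be unable to find a point where the outcome changes. The following *locally traceable code* overcomes both.

**Proposition 3.** *Let $N\ge1$, $n\ge0$ and $\eta,\zeta\in(0,1)$. There are an integer $M$ and, on a finite probability space, a random secret $\omega$ and random maps $\kappa_1,\dots,\kappa_N:\mathbb Z\to\{0,\dots,N+1\}$ with the following properties. The secret determines codewords $c_1,\dots,c_N\in\{0,\dots,M-1\}$ and a tracing map $\kappa:\mathbb Z\to\{0,\dots,N+1\}$, and:*

1. *The maps $\kappa$ and $\kappa_z$ equal $0$ for $y<0$ and $N+1$ for $y\ge M$. If $\kappa(y)=0$, then $y<c_z$ for all $z$. If $\kappa(y)=N+1$, then $y\ge c_z$ for all $z$.*
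2. *Given $\omega$, the maps $\kappa_z$ are independent, and $\Pr(\kappa_z(y)\ne\kappa(y)\mid\omega)\le\eta$ for all $y$ and $z$.*
3. *Let $S\subseteq[N]$ with $|S|\le n$, and let $Y\in\mathbb R$ be computed from $(c_z,\kappa_z)_{z\in S}$ and independent randomness. With probability at least $1-\zeta$,*
$$\kappa(\lfloor Y\rfloor)=\kappa(\lceil Y\rceil)\in S\cup\{0,N+1\}.$$

The integer $M$ is a tower of exponentials, and the hard losses have correspondingly large smoothness constants. Very large constants are unavoidable, given the upper bound of [3].

## 4 A Learning Algorithm with Optimal Guarantees

Our algorithm, Clipped Objective Perturbation (COP), first makes each loss Lipschitz. For a convex $f$ and $L>0$, define

$$f^L(x)=\min_y\{f(y)+L\|x-y\|\}$$

if $f+L\|\cdot\|$ is coercive, and $f^L=0$ otherwise. In the first case, $f^L$ is convex and is the largest $L$-Lipschitz minorant of $f$.

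> **Algorithm 1: Clipped Objective Perturbation (COP)**
>
> **Input:** $f_1,\dots,f_n$, parameters $p$ and $\sigma$, accuracy $\varepsilon\le\sigma$, and $m\ge d$.
>
> 1. Set $\rho=\varepsilon/100$, $K=(4\sigma/\rho)^q$, $L=K\rho$ and $s=\rho/\sqrt m$.
> 2. Set $h_i=f_i^L$ and $\Psi_S(x)=\frac1n\sum_{i=1}^n h_i(x)+\frac\rho2\|x\|^2$.
> 3. Draw $b\sim\mathcal N(0,s^2I_d)$.
> 4. **Return** $\hat x=\arg\min_x\{\Psi_S(x)-\langle b,x\rangle\}$.

Our bounds will not depend on any smoothness constant, so we may prove them for smooth losses and pass to a limit. Call a distribution over convex functions *regular* if:

- every loss is infinitely differentiable, and (1) holds at every $x$;
- $F$ is finite and bounded below;
- some point $x^\circ$ satisfies $\|x^\circ\|\le2$ and $\|\nabla F(x^\circ)\|\le\rho$.

**Lemma 4.** *Fix the parameters of COP and $n$. If $|\partial F|(\hat x)\le\varepsilon$ with probability at least $1-\delta$ for every regular distribution, then the same holds for every problem with $(p,\sigma)$-bounded noise.*

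Clipping approximately preserves small gradients and creates no spurious ones.

**Lemma 5.** *For a regular distribution, $h=f^L$ has a locally Lipschitz gradient. With $g(x)=\mathbb E\nabla h(x)$, the following hold at every $x$.*

1. *If $\|\nabla F(x)\|\le L/2$, then $\|g(x)-\nabla F(x)\|\le\rho$.*
2. *If $\|g(x)\|\le99\rho$, then $\|\nabla F(x)\|\le\varepsilon$.*
3. *If $p\le2$, then $\mathbb E\|\nabla h(x)\|^2\le4L\max\{\|g(x)\|,\rho\}$.*

In the regular case, $\nabla\Psi_S$ is a locally Lipschitz bijection of $\mathbb R^d$ and $\nabla\Psi_S(\hat x)=b$. Let $\varphi$ be the density of $b$. By the area formula, the density of $\hat x$ given the sample $S$ is

$$\pi_S(x)=\varphi(\nabla\Psi_S(x))\,\det\nabla^2\Psi_S(x). \tag{2}$$

The determinant can be arbitrarily large and can depend arbitrarily strongly on one sample. However, adding convex losses can only increase it. We can therefore dominate it by a determinant that is symmetric in the sample and a ghost sample, at a cost of $2^d$. This takes the place of a union bound over $x$.

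**Theorem 6.** *Let $1<p\le2$, $\varepsilon\le\sigma$, $\delta\in(0,1)$ and $m=d+\ln(1/\delta)$. If*

$$n\ge2^{13}\,m\,(400\sigma/\varepsilon)^q,$$

*then COP achieves $|\partial F|(\hat x)\le\varepsilon$ with probability at least $1-\delta$ on every problem with $(p,\sigma)$-bounded noise.*

Together, Corollary 2 and Theorem 6 determine the sample complexity.

**Corollary 7.** *For $1<p\le2$, all $d\ge1$ and all $\varepsilon\le\sigma/4$, we have $n_p(d,\sigma,\varepsilon)=\Theta(d(\sigma/\varepsilon)^q)$, with constants depending only on $p$. In particular, $n_2(d,\sigma,\varepsilon)=\Theta(d\sigma^2/\varepsilon^2)$.*

## 5 Improving the Rate under Light Tails

For $p>2$, the lower bound of Corollary 2 is smaller than $d\sigma^2/\varepsilon^2$. The next theorem shows that it is attained in high dimension. The proof applies (2) to one sample at a time and shows that removing a sample changes the law of $\hat x$ little in total variation.

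**Theorem 8.** *Let $1<p\le\infty$, $\varepsilon\le\sigma$, $m=d$ and $K=(400\sigma/\varepsilon)^q$. If*

$$n\ge4dK+6\sqrt d\,K^2,$$

*then COP achieves $|\partial F|(\hat x)\le\varepsilon$ with probability at least $2/3$ on every problem with $(p,\sigma)$-bounded noise.*

Combining this with Corollary 2 gives the following.

**Corollary 9.** *If $p>2$, $\varepsilon\le\sigma/4$ and $d\ge(\sigma/\varepsilon)^{2q}$, then $n_p(d,\sigma,\varepsilon)=\Theta(d(\sigma/\varepsilon)^q)$. For $G$-Lipschitz losses and $\varepsilon\le G/2$, the sample complexity is $O(dG/\varepsilon+\sqrt d\,G^2/\varepsilon^2)$, and it is $\Theta(dG/\varepsilon)$ whenever $d\ge G^2/\varepsilon^2$.*

## 6 Conclusions

Without smoothness, finding a stationary point of a convex risk takes a number of samples linear in the dimension, although finding a point of nearly optimal value does not. Under a variance bound, or any moment bound with $1<p\le2$, our upper and lower bounds match up to constants in every dimension.

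For $p>2$, including Lipschitz losses, we have proved matching bounds only in high dimension. We do not know whether the factor $\sqrt d$ in Theorem 8 is necessary. Our results are also purely statistical, since COP minimizes its objective exactly.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Set

$$a=\beta/8,\qquad N=\max\{1,\lceil n/a\rceil\},\qquad\eta=\frac{a\beta}{4d},\qquad\zeta=\frac{\beta}{2(N+2)^d},$$

and take $M$ from Proposition 3. We construct random losses $f_1,\dots,f_N$, indexed by users. The problem draws a user uniformly from $[N]$.

**Targets.** A *history* is a sequence over $\{0,\dots,N+1\}$. For every history $\tau$ of length less than $d$, draw an independent code $(c_z^\tau,\kappa^\tau,\kappa_z^\tau)$. There are at most $(N+2)^d$ such histories.

An integer vector $Y$ has a *true history*: start from the empty history $\tau$, and at step $j$ append $\kappa^\tau(Y_j)$ to $\tau$. User $z$ follows the same procedure with $\kappa_z^\tau$ in place of $\kappa^\tau$, and stops as soon as the symbol $z$ is appended. Define

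$$t_{z,j}(Y_1,\dots,Y_{j-1})=c_z^\tau$$

if, after $j-1$ steps, user $z$ has not stopped and has history $\tau$. If the user has stopped, set $t_{z,j}=0$.

The targets of user $z$ depend on the code at $\tau$ only through $(c_z^\tau,\kappa_z^\tau)$, and not at all if $z$ occurs in $\tau$. By Proposition 3(1), they are constant in $Y_l$ for $Y_l\le-1$ and for $Y_l\ge M$.

**Losses.** Let $\ell$ be a smooth convex function with $\ell'=-1$ on $(-\infty,-1]$ and $\ell'=1$ on $[0,\infty)$. Let $\chi\ge0$ be smooth, vanish outside $(-1,1)$, and satisfy $\sum_{k\in\mathbb Z}\chi(t-k)=1$. For $y\in\mathbb R^d$, put

$$u_{z,j}(y)=\sum_{Y\in\mathbb Z^{j-1}}\Big(\prod_{l<j}\chi(y_l-Y_l)\Big)\,\ell\big(y_j-t_{z,j}(Y)\big).$$

This function is smooth and depends only on $y_1,\dots,y_j$. It has three further properties.

- It is convex in $y_j$, and $|\partial_ju_{z,j}|\le1$.
- Its first and second partial derivatives are bounded by a deterministic constant $C$. This is because the weights sum to one and $\ell(y_j-t)-\ell(y_j)$ is bounded for $0\le t<M$.
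- On each of the half-spaces $y_l<-1$ and $y_l>M$, the derivative $\partial_lu_{z,j}$ is constant. It equals $0$ if $l<j$, and equals $-1$ and $1$ respectively if $l=j$. Thus $\partial_k\partial_lu_{z,j}(y)=0$ unless $y_k,y_l\in[-1,M]$.

Let $\psi(t)=\sqrt{1+t^2}$. For a small $\gamma\in(0,1)$, write $y_j=x_j/\gamma^j$ and define

$$f_z(x)=\frac1{(1+2a)\sqrt d}\sum_{j=1}^d\gamma^j\big[a\psi(y_j)+u_{z,j}(y)\big].$$

To check convexity, fix $y$ and a direction $v$. Let $J=\{l:y_l\in[-1,M]\}$, $V=\sum_{l\in J}\gamma^lv_l^2$ and $c_0=\min_{[-1,M]}\psi''>0$. Consider the second derivative of the sum, as a function of $y$, in the direction $v$. The terms from $\psi$ contribute at least $ac_0V$, and the terms $\gamma^j\partial_j^2u_{z,j}v_j^2$ are nonnegative. Every other nonzero term has the form $\gamma^j\partial_k\partial_lu_{z,j}v_kv_l$ with $k,l\in J$ and $k+l\le2j-1$. Its absolute value is at most $C\sqrt\gamma\,V$. There are at most $d^3$ such terms, so $f_z$ is convex once $Cd^3\sqrt\gamma\le ac_0$.

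If also $Cd\gamma\le a$, then

$$\Big|(1+2a)\sqrt d\,\frac{\partial f_z}{\partial x_j}-\partial_ju_{z,j}(y)\Big|=\Big|a\psi'(y_j)+\sum_{k>j}\gamma^{k-j}\partial_ju_{z,k}(y)\Big|\le2a. \tag{3}$$

Hence $f_z$ is $1$-Lipschitz. Moreover, $\partial f_z/\partial x_j$ is negative for $y_j<-1$ and positive for $y_j>M$. So $F$ has a minimizer with $y\in[-1,M]^d$, which lies in the unit ball once $\gamma M\sqrt d\le1$. Fix $\gamma$ satisfying these three conditions.

**Tracing the learner.** Condition on the sampled users, and let $S$ be the set they form. Let $\hat y$ be the learner's output in the coordinates $y$.

Fix a history $\tau$ of length $j-1$, and write $S\setminus\tau$ for the members of $S$ that do not occur in $\tau$. The learner sees the code at $\tau$ only through the users in $S\setminus\tau$, and all other codes are independent of it. By Proposition 3(3) and a union bound, with probability at least $1-\beta/2$,

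$$\kappa^\tau(\lfloor\hat y_j\rfloor)=\kappa^\tau(\lceil\hat y_j\rceil)\in(S\setminus\tau)\cup\{0,N+1\} \tag{4}$$

for all $j$ and all $\tau$ of length $j-1$.

Let $(k_1,\dots,k_d)$ be the true history of $\lfloor\hat y\rfloor$, and let $\tau_j=(k_1,\dots,k_j)$. Under (4), the entries $k_j$ that lie in $[N]$ are distinct members of $S$. Therefore at least $d-n$ entries equal $0$ or $N+1$.

**The population gradient.** Call $z\notin S$ *faithful* if, for every $j$, the maps $\kappa_z^{\tau_{j-1}}$ and $\kappa^{\tau_{j-1}}$ agree at $\lfloor\hat y_j\rfloor$ and $\lceil\hat y_j\rceil$. Condition on all secrets, the local maps of the users in $S$, and the learner's randomness. This fixes $\hat y$ and its true history. By Proposition 3(2), each $z\notin S$ is then unfaithful with probability at most $2d\eta$. By Markov's inequality and $|S|\le aN$, at least $(1-2a)N$ users are faithful, except with probability $2d\eta/a=\beta/2$.

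Suppose this event and (4) both hold. Every $Y$ with nonzero weight in $u_{z,j}(\hat y)$ has $Y_l\in\{\lfloor\hat y_l\rfloor,\lceil\hat y_l\rceil\}$ for all $l<j$. On every such $Y$, a faithful user follows the history $\tau_{j-1}$ and does not stop, so $t_{z,j}(Y)=c_z^{\tau_{j-1}}$. Proposition 3(1) now gives, for every faithful $z$:

- if $k_j=0$, then $\hat y_j\le c_z^{\tau_{j-1}}-1$ and $\partial_ju_{z,j}(\hat y)=-1$;
- if $k_j=N+1$, then $\hat y_j\ge c_z^{\tau_{j-1}}$ and $\partial_ju_{z,j}(\hat y)=1$.

In both cases, averaging (3) over all users yields

$$\sqrt d\,\Big|\frac{\partial F}{\partial x_j}(\hat x)\Big|\ge\frac{1-4a-2a}{1+2a}\ge1-\beta.$$

This holds for at least $d-n$ coordinates. So the claimed inequality holds with probability at least $1-\beta$ over the codes, the sample and the learner. By averaging, it holds with that probability for some fixed realization of the codes. ∎

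### A.2 Proof of Corollary 2

Let $\alpha=(4\varepsilon/\sigma)^q\le1$. Given a problem with $1$-Lipschitz losses $f$ and risk $F$, form a diluted problem whose loss is $(2\varepsilon/\alpha)f$ with probability $\alpha$ and $0$ otherwise. Its risk is $2\varepsilon F$. Its noise level in (1) is at most $2(2\varepsilon/\alpha)\alpha^{1/p}=\sigma$. For $p=\infty$, its losses are $(\sigma/2)$-Lipschitz.

Consider a learner that uses $n\le d/(8\alpha)$ samples. By Markov's inequality, it receives more than $d/2$ informative samples with probability at most $1/4$. Outside this event, it can be simulated using $\lfloor d/2\rfloor$ samples of the original problem.

Apply Theorem 1 to the simulation with $\beta=1/10$. On the resulting diluted problem, with probability at least $0.9-0.25>1/3$, the learner's error is at least $2\varepsilon\cdot0.9/\sqrt2>\varepsilon$. ∎

### A.3 Proof of Proposition 3

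Let $R=3N+2$ and $\theta=\eta/R$. Let $B$ be a large block length, chosen at the end.

**A hidden path.** Consider a complete binary tree of depth $D$, where $D$ is a multiple of $B$. Give every internal node an independent uniform *arrow* pointing to one of its children. Following the arrows from the root produces a uniform string $w\in\{0,1\}^D$. Each user receives a copy of the tree in which every arrow is erased independently with probability $\theta$.

For $y\in\{0,1\}^D$, let $\Delta(y)$ be the length of the common prefix of $y$ and $w$. Equivalently, it is the depth of the first node at which $y$ disobeys an arrow, or $D$ if there is none. Reading strings as binary integers, $y\ge w$ if and only if $\Delta(y)=D$ or bit $\Delta(y)+1$ of $y$ equals $1$.

A user estimates $\Delta(y)$ by the depth of the first unerased arrow that $y$ disobeys, or by $D$ if there is none. For fixed arrows and fixed $y$, the estimate is wrong only if one particular arrow is erased. This has probability $\theta$.

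*Claim.* Fix $k<D/B$. Given the first $k$ blocks of $w$ and at most $n$ copies of the tree, any guess of block $k+1$ is correct with probability at most $(1-\theta^n/2)^{B/2}$.

To prove this, call an arrow *hidden* if it is erased in all the given copies. Conditionally on the given information, the hidden arrows at depth at least $kB$ are independent and uniform. Let $Q$ be the posterior distribution of block $k+1$. The true block has posterior probability $2^{-T}$, where $T$ counts the hidden arrows along it. Erasures are independent of the arrows, so $T$ is binomial with $B$ trials and success probability at least $\theta^n$. A guess is therefore correct with probability at most

$$\mathbb E\max_vQ(v)\le\Big(\mathbb E\sum_vQ(v)^2\Big)^{1/2}=\big(\mathbb E\,2^{-T}\big)^{1/2}\le(1-\theta^n/2)^{B/2}.$$

**Levels.** We combine hidden paths using the prefix recursion of [13]. Level $1$ has domain $\{0,1\}$, with $M_1=2$ and $w_1=v_1^1=1$.

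For $r=2,\dots,R$, take an independent tree of depth $BM_{r-1}$, with path $w_r$ and prefix function $\Delta_r$. Its leaves form the domain $\{0,\dots,M_r-1\}$, where $M_r=2^{BM_{r-1}}$. Put $v_r^r=w_r$. For $i<r$, let $v_i^r$ consist of the first $v_i^{r-1}$ blocks of $w_r$, followed by zeros.

By induction, $v_1^r\le\dots\le v_r^r$. All these inequalities, at all levels, are strict if block $v_i^{r-1}+1$ of $w_r$ is nonzero for every $i<r\le R$. Call this event $\mathcal E$. Since $w_r$ is independent of the lower levels, $\Pr(\mathcal E^c)\le R^22^{-B}$.

Define $\mathrm{rk}_r(y)=|\{i\le r:v_i^r\le y\}|$. If $y<w_r$ and $i<r$, then $v_i^r\le y$ exactly when $y$ and $w_r$ share their first $v_i^{r-1}$ blocks. Hence, on the respective domains, $\mathrm{rk}_1(y)=y$ and

$$\mathrm{rk}_r(y)=\begin{cases}r&\text{if }y\ge w_r,\\ \mathrm{rk}_{r-1}(\lfloor\Delta_r(y)/B\rfloor)&\text{otherwise.}\end{cases} \tag{5}$$

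**The code.** Let $\omega$ consist of all the arrows, and set

$$M=M_R,\qquad c_z=v_{3z}^R,\qquad\kappa(y)=\lfloor(\mathrm{rk}_R(y)+1)/3\rfloor.$$

For $0\le y<M$, user $z$ computes $\kappa_z(y)$ by the same formula, running (5) with its own estimates of the $\Delta_r$. Outside this range, $\kappa_z$ is as prescribed in property 1.

If $\kappa(y)=0$, then $\mathrm{rk}_R(y)\le1$. If $\kappa(y)=N+1$, then $\mathrm{rk}_R(y)=R$. This gives property 1. For fixed $\omega$ and $y$, the true recursion evaluates fewer than $R$ prefix functions, each at a fixed point. A union bound gives property 2.

For property 3, let $y$ be any integer computed from the data of the users in $S$. Fix $1\le i<R$ such that neither $i$ nor $i+1$ lies in $\{3z:z\in S\}$. We show that

$$\Pr\big(\mathcal E\text{ and }\mathrm{rk}_R(y)=i\big)\le(1-\theta^n/2)^{B/2}. \tag{6}$$

Let $k=v_{i-1}^i$, or $k=0$ if $i=1$. Reveal all arrows at levels other than $i+1$, the first $k$ blocks of $w_{i+1}$, and all erased copies held by $S$. This determines $v_j^R$ for every $j>i+1$. It also determines $v_j^R$ for every $j<i$, because $v_j^i\le k$. Thus $y$ is a function of the revealed information and independent randomness.

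If $\mathrm{rk}_R(y)=i$, the recursion (5) reaches level $i+1$ at a point $y'$ that is computable from $y$ and the higher levels. It then stops at level $i$, so $\lfloor\Delta_{i+1}(y')/B\rfloor\ge w_i$. On $\mathcal E$, we have $w_i\ge k+1$. Therefore $y'$ contains a correct guess of block $k+1$ of $w_{i+1}$, and the claim gives (6).

Apply (6) to $\lfloor Y\rfloor$ and $\lceil Y\rceil$, for all such $i$. Except with probability

$$R^22^{-B}+2R(1-\theta^n/2)^{B/2},$$

the event $\mathcal E$ holds and each of the two ranks lies in one of the sets $\{0\}$, $\{R\}$, or $\{3z-1,3z\}$ with $z\in S$. These sets are at distance at least $2$ from one another. On $\mathcal E$, the two ranks differ by at most $1$, so they lie in the same set. The corresponding value of $\kappa$ is $0$, $N+1$ or $z$. Choosing $B$ so that the failure probability is at most $\zeta$ completes the proof. ∎

### A.4 Proof of Lemma 4

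Let $U$ have a smooth symmetric density supported on the unit ball. Define $f_{(k)}(x)=\mathbb E_Uf(x+U/k)$, and define $F_{(k)}$ in the same way. These functions are smooth and convex. They dominate $f$ and $F$ respectively, and converge to them pointwise. By Jensen's inequality, the smoothed distribution satisfies (1) at every $x$.

Let $x^*$ minimize $F$, with $\|x^*\|\le1$, and let $x_k^\circ$ minimize $F_{(k)}+\rho\|\cdot-x^*\|$. Then $\|\nabla F_{(k)}(x_k^\circ)\|\le\rho$ and

$$\rho\|x_k^\circ-x^*\|\le F_{(k)}(x^*)-F(x^*)\to0.$$

So the smoothed distribution is regular for large $k$.

A finite convex function is coercive if and only if its asymptotic slope is positive in every direction. The slope $\lim_{t\to\infty}(f(x+tv)-f(x))/t$ does not depend on $x$, and by monotone convergence it is the same for $f$ and $f_{(k)}$. Hence $f+L\|\cdot\|$ and $f_{(k)}+L\|\cdot\|$ are either both coercive or both not. In the coercive case, for every $y$,

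$$f^L(x)\le f_{(k)}^L(x)\le f_{(k)}(y)+L\|x-y\|.$$

In both cases, $f_{(k)}^L\to f^L$ pointwise.

Run COP on the smoothed samples with the same $b$, and call its output $\hat x_k$. Pointwise convergence of finite convex functions is locally uniform, and the objectives are $\rho$-strongly convex. Thus $\hat x_k\to\hat x$.

For each large $k$, we have $\|\nabla F_{(k)}(\hat x_k)\|\le\varepsilon$ with probability at least $1-\delta$. By the reverse Fatou lemma, with at least this probability the inequality holds for infinitely many $k$. Along a further subsequence, the gradients converge to a vector $v$ with $\|v\|\le\varepsilon$. Passing to the limit in the subgradient inequality gives $v\in\partial F(\hat x)$. ∎

### A.5 Proof of Lemma 5

Suppose $f+L\|\cdot\|$ is coercive, since otherwise $h=0$. For $x$ in a fixed ball, the minimum in $h(x)=\min_w\{f(x-w)+L\|w\|\}$ can be restricted to a compact set of $w$. Thus $h$ is locally a minimum of functions with uniformly bounded Hessians, so it is locally semiconcave. A function that is both convex and locally semiconcave has a locally Lipschitz gradient.

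Note that $L\ge4\sigma\ge400\rho$. Put $\xi=\|\nabla f(x)-\nabla F(x)\|$. For $p<\infty$, the identity $(p-1)(q-1)=1$ gives $\sigma^p(L/2)^{1-p}\le\rho/4$. Consequently,

$$\mathbb E[\xi\,\mathbb 1\{\xi\ge L/2\}]\le\rho/4,\qquad\text{and, if }p\le2,\quad\mathbb E\min\{\xi^2,L\xi/2\}\le L\rho/8. \tag{7}$$

The first bound also holds for $p=\infty$, where its left side is zero.

*Case 1: $\|\nabla F(x)\|\le L/2$.* If $\xi<L/2$, then $\|\nabla f(x)\|<L$. So $f+L\|\cdot\|$ is coercive, and $h$ lies between $f$ and the tangent of $f$ at $x$. It follows that $\nabla h(x)=\nabla f(x)$.

If $\xi\ge L/2$, then $\|\nabla h(x)-\nabla F(x)\|\le3L/2\le3\xi$, and so $\|\nabla h(x)-\nabla f(x)\|\le4\xi$. Together with (7), this proves statement 1.

In either event, $\|\nabla h(x)-\nabla F(x)\|^2\le9\min\{\xi^2,L\xi/2\}$. For $p\le2$, the variance of $\nabla h(x)$ is therefore at most $2L\rho$, and

$$\mathbb E\|\nabla h(x)\|^2\le L\|g(x)\|+2L\rho.$$

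*Case 2: $\|\nabla F(x)\|>L/2$.* Let $y$ minimize $F+\frac L2\|\cdot-x\|$. A minimizer exists because $F$ is bounded below. We have $y\ne x$, so $\nabla F(y)=\frac L2u$ with $u=(x-y)/\|x-y\|$. Monotonicity of $g$ and statement 1 at $y$ give

$$\|g(x)\|\ge\langle g(x),u\rangle\ge\langle g(y),u\rangle\ge L/2-\rho\ge L/4.$$

In particular, $\mathbb E\|\nabla h(x)\|^2\le L^2\le4L\|g(x)\|$. The two cases prove statement 3.

Finally, if $\|g(x)\|\le99\rho<L/4$, we must be in Case 1. Statement 1 then gives $\|\nabla F(x)\|\le100\rho=\varepsilon$. ∎

### A.6 Proof of Theorem 6

By Lemma 4, we may assume the distribution is regular. Write $g_S=\frac1n\sum_i\nabla h_i$ and $\mu(x)=\|g(x)\|$. The assumption on $n$ says that $n\rho/L\ge2^{13}m$. By Lemma 5(2), it suffices to show that $\mu(\hat x)<52\rho$ with probability at least $1-e^{-m}$.

**The empirical gradient is small.** Strong convexity gives $\rho\|\hat x-x^\circ\|\le\|b-\nabla\Psi_S(x^\circ)\|$. Since $\|x^\circ\|\le2$ and $g_S(\hat x)=b-\rho\hat x$,

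$$\rho\|\hat x\|\le\|b\|+\|g_S(x^\circ)\|+4\rho,\qquad\|g_S(\hat x)\|\le2\|b\|+\|g_S(x^\circ)\|+4\rho. \tag{8}$$

By Gaussian concentration, $\Pr(\|b\|>3\rho)\le e^{-2m}$. By Lemma 5, $\mu(x^\circ)\le2\rho$ and $\mathbb E\|\nabla h(x^\circ)\|^2\le8L\rho$.

We use the vector Bernstein inequality [21]: if $X_i$ are independent centered Euclidean vectors with $\|X_i\|\le A$ and $\sum_i\mathbb E\|X_i\|^2\le V$, then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2Ar/3}\Big).$$

With $A=2L$, $V=8nL\rho$ and $r=n\rho$, it gives $\Pr(\|g_S(x^\circ)\|>3\rho)\le2e^{-n\rho/(18L)}$. So, except with probability $e^{-2m}+2e^{-400m}$,

$$\|\hat x\|\le10\qquad\text{and}\qquad\|g_S(\hat x)\|\le13\rho. \tag{9}$$

For $t\ge52\rho$, let $\mathcal B_t$ be the event that (9) holds and $t\le\mu(\hat x)<2t$. We now bound its probability.

**A ghost sample.** Let $S'=(h_1',\dots,h_n')$ be an independent sample. Call it *typical* at $x$ if

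$$\|g_{S'}(x)-g(x)\|\le\mu(x)/2\qquad\text{and}\qquad\frac1n\sum_i\|\nabla h_i'(x)\|^2\le16L\mu(x).$$

Fix $x$ with $\mu(x)\ge52\rho$. By Lemma 5(3) and Markov's inequality, the two conditions fail with probabilities at most $16L/(n\mu(x))\le1/4$ and $1/4$.

Let $\Lambda_t(S,S')$ be the set of $x$ such that $\|x\|\le10$, $\|g_S(x)\|\le13\rho$, $t\le\mu(x)<2t$, and $S'$ is typical at $x$. Since $S'$ is independent of $(S,b)$,

$$\Pr(\mathcal B_t)\le2\,\mathbb E\int_{\Lambda_t}\pi_S(x)\,dx.$$

Put $\bar\Psi=(\Psi_S+\Psi_{S'})/2$. The determinant is monotone on positive semidefinite matrices, so $\det\nabla^2\Psi_S\le2^d\det\nabla^2\bar\Psi$ almost everywhere. On $\Lambda_t$, we also have $\|\nabla\bar\Psi\|\le(13\rho+3t)/2+10\rho\le2t$. By (2),

$$\Pr(\mathcal B_t)\le2^{d+1}\varphi(0)\,\mathbb E\int\mathbb 1\{x\in\Lambda_t\}\,\mathbb 1\{\|\nabla\bar\Psi(x)\|\le2t\}\det\nabla^2\bar\Psi(x)\,dx. \tag{10}$$

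**Random swaps.** Swap each pair $(h_i,h_i')$ independently with probability $1/2$. This preserves the law of $(S,S')$ and leaves $\bar\Psi$ unchanged.

For $|r|,|r'|\le1/8$, the bound $\cosh w\le e^{w^2/2}$ gives

$$\tfrac12\big(e^{r'-r-8r'^2}+e^{r-r'-8r^2}\big)=e^{-4(r^2+r'^2)}\cosh\big((r'-r)(1-4r-4r')\big)\le1. \tag{11}$$

Fix the unordered pairs and a point $x$ with $\mu=\mu(x)\in[t,2t)$. Let $a_i=\langle\nabla h_i(x),g(x)\rangle/\mu$, define $a_i'$ in the same way, and set $\lambda=1/(2^{10}L)$. Applying (11) to each pair gives

$$\mathbb E_{\rm swap}\exp\Big(\lambda\sum_i(a_i'-a_i)-8\lambda^2\sum_ia_i'^2\Big)\le1.$$

If $x\in\Lambda_t$, then $\sum_i(a_i'-a_i)\ge n(\mu/2-13\rho)\ge n\mu/4$ and $\sum_ia_i'^2\le16nL\mu$. The exponent is then at least $\lambda n\mu/8\ge mt/\rho$. Hence

$$\Pr{}_{\rm swap}(x\in\Lambda_t)\le e^{-mt/\rho}.$$

**Integration.** Insert this bound into (10). By the area formula, the remaining integral equals the volume of a ball of radius $2t$, whatever the sample. This volume is at most $(2\pi e/d)^{d/2}(2t)^d$. Moreover, $\varphi(0)=(m/(2\pi\rho^2))^{d/2}$ and $(em/d)^d\le e^m$. Since $d\le m$ and $t/\rho\ge52$,

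$$\Pr(\mathcal B_t)\le2e^{m/2}(4t/\rho)^de^{-mt/\rho}\le2e^{-mt/(2\rho)}.$$

The sum over $t=52\cdot2^j\rho$, $j\ge0$, is at most $4e^{-26m}$. The total failure probability is therefore at most

$$e^{-2m}+2e^{-400m}+4e^{-26m}\le e^{-m}\le\delta.$$

This completes the proof. ∎

### A.7 Proof of Theorem 8

Again assume the distribution is regular, and keep the notation $g_S$ and $\mu$. The bounds (8) and $\mu(x^\circ)\le2\rho$ hold for every $p$. We have $\mathbb E\|b\|\le\rho$. Since $n\ge K^2$, we also have $\mathbb E\|g_S(x^\circ)\|\le2\rho+L/\sqrt n\le3\rho$. Therefore

$$\mathbb E\|g_S(\hat x)\|\le9\rho. \tag{12}$$

**Reweighting one sample.** For $t\ge0$, define

$$\Psi_t=\frac tnh_1+\frac1n\sum_{i\ge2}h_i+\frac\rho2\|\cdot\|^2.$$

Let $x_t$ minimize $\Psi_t-\langle b,\cdot\rangle$, and let $\pi_t$ be its density given the sample, as in (2). Then $x_1=\hat x$, and $(x_0,b)$ is independent of $h_1$. Put

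$$W(x)=\frac{\langle\nabla\Psi_0(x),\nabla h_1(x)\rangle}{ns^2},\qquad\nu=\frac L{ns}=\frac{K\sqrt d}n.$$

Since $\det\nabla^2\Psi_t\ge\det\nabla^2\Psi_0$, expanding the Gaussian density gives

$$\pi_t(x)\ge\pi_0(x)\exp\big(-tW(x)-t^2\nu^2/2\big) \tag{13}$$

almost everywhere. Write $\mathbb E_0$ for integration against $\pi_0$, and $W_\pm$ for the positive and negative parts of $W$.

Integrating (13) shows that $\mathbb E_0e^{-tW}\le e^{t^2\nu^2/2}$. Taking $t=1/\nu$ and using $W_-\le e^{-tW}/(et)$, we get $\mathbb E_0W_-\le\nu$. Now (13) with $t=1$ gives

$$\mathrm{TV}(\pi_0,\pi_1)=\int(\pi_0-\pi_1)_+\le\mathbb E_0\min\{1,W_++\nu^2/2\}\le\mathbb E_0W_++\nu\le\mathbb E_0W+2\nu.$$

**Averaging over the sample.** Let $\mu_0=\mathbb E\mu(x_0)$ and $\Gamma=\mathbb E\,\mathrm{TV}(\pi_0,\pi_1)$. Since $\nabla\Psi_0(x_0)=b$ and $h_1$ is independent of $(x_0,b)$,

$$\mathbb E\,W(x_0)=\frac{\mathbb E\langle b,g(x_0)\rangle}{ns^2}\le\frac{\rho\mu_0+L\,\mathbb E(\|b\|-\rho)_+}{ns^2}\le\frac{d\mu_0}{n\rho}+\nu.$$

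The last step uses $\mathbb E\|b\|\le\rho$ and the Gaussian Poincaré inequality $\mathrm{Var}\|b\|\le s^2$. By the assumption on $n$,

$$L\Gamma\le\frac{dK}n\,\mu_0+\frac{3\sqrt d\,K^2}n\,\rho\le\frac{\mu_0}4+\frac\rho2. \tag{14}$$

**From stability to stationarity.** Let $u(x)=g(x)/\mu(x)$, with $u(x)=0$ when $g(x)=0$. The function $\langle\nabla h_1(x),u(x)\rangle$ takes values in $[-L,L]$. By independence, its expectation at $x_0$ is $\mu_0$. By symmetry among the samples, its expectation at $\hat x$ is $\mathbb E\langle g_S(\hat x),u(\hat x)\rangle$, which is at most $9\rho$ by (12). These two expectations differ by at most $2L\Gamma$. Using (14),

$$\mu_0\le9\rho+2L\Gamma\le10\rho+\mu_0/2.$$

Since $\mu_0\le L$ is finite, $\mu_0\le20\rho$. As $\mu$ takes values in $[0,L]$, it follows that

$$\mathbb E\mu(\hat x)\le\mu_0+L\Gamma\le26\rho.$$

By Markov's inequality, $\mu(\hat x)\le99\rho$ with probability at least $1-26/99>2/3$. On this event, Lemma 5(2) gives $\|\nabla F(\hat x)\|\le\varepsilon$. ∎
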